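# Efficient estimation of longitudinal correlation parameters with rough mean and variance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of sparse longitudinal data is often modelled by a nonparametric variance function and a parametric correlation function. Fan and Wu (2008) stated a normal limit for the quasi-maximum likelihood estimator of the correlation parameter, assuming a twice differentiable variance, a mean estimated faster than $n^{-1/4}$, and well-conditioned correlation matrices. We show that their asymptotic variance is in general unattainable, and we give a stronger replacement for their theorem. We assume independent visit times with a density bounded above and below, and errors with vanishing third moments and more than four finite moments.

Our first estimator is asymptotically normal, with no eigenvalue condition, when the mean and variance are estimated faster than $n^{-1/4}$. It is semiparametrically efficient for Gaussian errors under a finite-information condition. Our second estimator applies to positive correlation functions that are identified up to rescaling. It needs no smoothness of the variance function and, in a varying-coefficient model with regular covariate moments, none of the coefficients. The two limits coincide under an integral test on close pairs of visits. In the Gaussian AR(1) model with a square-integrable number of visits, the efficiency bound is therefore attained at every bounded measurable trend and every measurable variance function bounded away from zero and infinity. For the correlation $\exp(-\theta|s-t|^\nu)$ with $\nu\le1$, the same holds when $\nu\ge1/2$. When $\nu<1/2$, stability under rough trends can force a strictly larger variance.

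**Keywords:** Correlation structure, method of moments, rough nuisance function, semiparametric efficiency, varying-coefficient model.

**AMS Subject Classification:** 62G20, 62G05, 62F12.

## 1 Introduction

In a longitudinal study each subject is measured a few times, usually on a schedule of his or her own. Standard errors and individual predictions both depend on the correlation between these measurements. The mean and the variance must be removed before the correlation can be estimated, and there is often little reason to believe that either is smooth in time.

The progesterone study analysed by Fan and Wu (2008) is an example. It follows 34 women at irregular points of a menstrual cycle, with a hormone level whose mean and variance change over the cycle. The analysis ends with an AR(1) correlation parameter and its standard error. One would like to know how accurately that parameter can be estimated, and how much the answer owes to smoothness assumptions.

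We study these questions in the model of Fan, Huang and Li (2007) and Fan and Wu (2008),

$$
y(t)=m\{t,x(t)\}+\sigma(t)\zeta(t),\qquad \operatorname{Var}\zeta(t)=1,\qquad \operatorname{corr}\{\zeta(s),\zeta(t)\}=\rho(s,t,\theta), \tag{1}
$$

where $t\in[0,1]$, $\theta\in\Theta\subset\mathbb R^d$, and $m$ and $\sigma$ are unknown. Theorem 3 of Fan and Wu (2008) asserts that the quasi-maximum likelihood estimator (QMLE) of $\theta$ has the normal limit that it would have with $m$ and $\sigma$ known. It assumes elliptical errors, a twice differentiable $\sigma$, a uniform rate faster than $n^{-1/4}$ for the mean, and correlation matrices with eigenvalues bounded away from zero and infinity.

There are two difficulties with that statement. First, estimating $\sigma$ has a first-order effect, and Example 5.1 below shows that no estimator can have the asserted limit throughout the model. Second, with independent visit times the eigenvalue condition excludes AR(1), because two visits can be arbitrarily close.

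We prove three results in its place.

1. If $m$ and $\sigma$ are estimated faster than $n^{-1/4}$ in $L^2$, a one-step estimator is asymptotically normal without ellipticity or eigenvalue conditions. For Gaussian errors with finite information it is efficient.
2. If $\rho$ is positive and identified up to rescaling, a second estimator is asymptotically normal for every measurable $\sigma$ bounded away from zero and infinity. In a varying-coefficient model with regular covariate moments, the coefficients need only be bounded and measurable.
3. The second estimator loses nothing relative to the first if $\rho$ is continuous at the diagonal and
$$
\int_0^1\frac{dh}{\kappa(h)}=\infty, \tag{2}
$$
where $\kappa(h)$ bounds the fourth moment of an increment of $\zeta$ at lag $h$. This covers elliptical AR(1) errors. When (2) fails there can be a loss, which we determine exactly for a class of Gaussian models.

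Thus close visits, which the eigenvalue condition rules out, are what permit efficiency without smoothness. A rough error in the fitted mean or variance acts like extra white noise, and close pairs measure white noise at a vanishing cost.

Efficiency theory for longitudinal data has mostly concerned the mean; see Lin and Carroll (2006) and Cheng, Honda and Li (2016). For $\theta$ in (1), the closest later work we know is Lin and Wang (2022). They obtain a root-$n$ rate for a least squares estimator, assuming twice differentiable mean and covariance functions. They also allow functional snippets, measurement error and a growing $d$, which we do not treat. Tang, Ma and Li (2026) prove efficiency of a residual correlation in a Gaussian regression model under rate conditions on the fits. For quadratic functionals, too little smoothness is known to slow the rate of estimation itself (Bickel and Ritov, 1988; Wang, Brown, Cai and Levine, 2008; Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). Aronow and Lopatto (2026) give recent results of that kind for variance estimation.

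Several of our tools are borrowed. Reaching an efficiency bound through a growing set of moment conditions goes back to Chamberlain (1987); see also Donald, Imbens and Newey (2003). We split the sample as in Schick (1986) and Chernozhukov et al. (2018). Treating the diagonal of a covariance surface separately is standard (Yao, Müller and Wang, 2005), and Lin and Wang (2022) use close pairs to estimate a noise variance. Our lower bound disguises a random mean as noise, as do Wang et al. (2008). The new elements are an exact reduction of (1) to a one-factor model, the criterion (2), and the resulting efficiency without smoothness.

Section 2 treats the mean, and Section 3 defines the estimators of $\theta$. Section 4 gives their sampling properties. Section 5 works out two examples. The conditions and proofs are collected in the Appendix.

## 2 Varying-coefficient mean with measurable coefficients

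There are $n$ independent subjects. A generic subject has visits $T=(J,t_1,\dots,t_J)$, labelled in random order, and observations $(x_j,y_j)$. Given $J$, the times are independent with law $F$. A subscript $j$ on a function of time means evaluation at $t_j$. We write $\rho_0=\rho(\cdot,\cdot,\theta_0)$, $\dot\rho$ for the gradient in $\theta$ at $\theta_0$, and $C(\theta)$ for the correlation matrix of $\zeta=(\zeta_1,\dots,\zeta_J)^\top$, with $C=C(\theta_0)$.

Our theorems allow any estimator of $m$ whose errors are small in a suitable sense. Condition (R2) in the Appendix restricts only the products of errors at two *different* visits. It can hold when the errors themselves tend to zero arbitrarily slowly. We show this for

$$
m(t,x)=x^\top\alpha(t), \tag{3}
$$

which contains the varying-coefficient partially linear model. Put $\Gamma(t)=E(x_1x_1^\top\mid t_1=t)$ and $\Gamma(s,t)=E(x_1x_2^\top\mid t_1=s,t_2=t)$.

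**[V]** The function $\alpha$ is bounded and measurable. Each moment of $|x_1|$ given $t_1$ is bounded in $t_1$, and the eigenvalues of $\Gamma(t)$ are bounded away from zero. As functions of $s$, each of $\Gamma(s)^{-1}\Gamma(s,t)$, $\rho_0(s,t)$ and $\dot\rho(s,t)$ has total variation bounded uniformly in $t$.

For a pure trend, $x\equiv1$, the requirements on the covariates are vacuous. Cut $[0,1]$ into $\lceil n^{3/5}\rceil$ equal intervals. On each interval let $\hat\alpha$ be the least squares coefficient computed from the observations $(x_1,y_1)$, one per subject, whose time $t_1$ falls in that interval.

**Proposition 1.** *Under Conditions (i), (ii) and [V], with $\rho_0$ bounded below by a positive constant, $\hat m=x^\top\hat\alpha(t)$ satisfies (iv) and (R2). This remains true if $\alpha$ is replaced by a uniformly convergent sequence $\alpha_n\to\alpha$.*

## 3 Estimation of the correlation parameter

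Take $n$ even and split the subjects into two halves. The construction below is carried out on each half, with $\hat m$ and $\hat\sigma$ fitted on the other. A bar denotes an average over the half in use.

### 3.1 Binned moment functions

Let $L=\lceil\log\log n\rceil$ and $K=2^L$. Divide $[0,1]$ into equal bins $B_1,\dots,B_K$. Let $k_j$ be the bin of $t_j$, and call $\mathbf k=(J,k_1,\dots,k_J)$ the *pattern* of the subject. Write $\rho_{jl}(\theta)=\rho(t_j,t_l,\theta)$.

*Version S* is for smooth nuisance functions. It uses $r_j=\{y_j-\hat m(t_j,x_j)\}/\hat\sigma(t_j)$, the parameter $\beta=(\theta,v)\in\mathbb R^{d+K}$, and

$$
G_{jj}(\beta)=r_j^2-v_{k_j},\qquad G_{jl}(\beta)=r_jr_l-\tfrac12\rho_{jl}(\theta)(r_j^2+r_l^2)\quad(j<l). \tag{4}
$$

*Version R* is for rough nuisance functions and does not estimate $\sigma$ beforehand. It uses $r_j=y_j-\hat m(t_j,x_j)$, the parameter $\beta=(\theta,v,f)\in\mathbb R^{d+2K}$, and

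$$
G_{jj}(\beta)=r_j^2-v_{k_j},\qquad G_{jl}(\beta)=\frac{r_jr_l}{\rho_{jl}(\theta)}-f_{k_j}f_{k_l}\quad(j<l). \tag{5}
$$

The reason for (5) is that the visit times are independent given the pattern. If $\hat m=m$, then

$$
E\{r_jr_l/\rho_{jl}(\theta_0)\mid\mathbf k\}=f_{k_j}f_{k_l},\qquad f_k=E\{\sigma(t_1)\mid t_1\in B_k\}.
$$

Binning therefore yields a one-factor model with no approximation error, however rough $\sigma$ is.

In either version, let $g(\beta)$ have one entry $1(\mathbf k=\mathbf k')G_{jl}(\beta)$ for every possible pattern $\mathbf k'$ with at most $L$ visits and every $j\le l$. Its dimension $p$ satisfies $K^L\le p=n^{o(1)}$.

### 3.2 Pilot estimates and the one-step update

Let $\tilde v_k$ be the average of $r_1^2$ over subjects with $t_1\in B_k$. In version S, let $\tilde\theta$ minimize over $\Theta$ the sum of $\{r_1r_2-\rho_{12}(\theta)\}^2$ over subjects with $J\ge2$.

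In version R, let $\hat H_{kl}(\theta)$ be the average of $1(t_1\in B_k,t_2\in B_l)\,r_1r_2/\rho_{12}(\theta)$ over subjects with $J\ge2$. A plus sign in place of an index denotes summation. Put

$$
\tilde\theta\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{k,l}\big|\hat H_{kl}\hat H_{++}-\hat H_{k+}\hat H_{+l}\big|(\theta),\qquad
\tilde f_k=\frac{\hat H_{k+}(\tilde\theta)}{\hat\pi_k\hat H_{++}(\tilde\theta)^{1/2}},
$$

where $\hat\pi_k$ is the proportion of subjects with $t_1\in B_k$.

Let $\tilde\beta$ collect these pilots, and set

$$
\hat D=-\frac{\partial\bar g(\tilde\beta)}{\partial\beta^\top},\qquad \hat\Omega=\overline{g(\tilde\beta)g(\tilde\beta)^\top}+p^{-2}I .
$$

Let $\hat W^\top$ be the first $d$ rows of $(\hat D^\top\hat\Omega^{-1}\hat D)^{-1}\hat D^\top\hat\Omega^{-1}$. The half-sample estimates of $\theta$ and of the asymptotic variance are

$$
\tilde\theta+\hat W^\top\bar g(\tilde\beta)\qquad\text{and}\qquad \hat W^\top\hat\Omega\hat W. \tag{6}
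$$

Averaging over the two halves gives $(\hat\theta_S,\hat V_S)$ in version S and $(\hat\theta_R,\hat V_R)$ in version R. Undefined quantities may be set to zero; this occurs with probability tending to zero.

## 4 Sampling properties

### 4.1 Limit distributions

Let $\mathcal A$ be the set of bounded symmetric $J\times J$ matrix functions $A(T)$ that vanish for all large $J$. Put $Q_A=\operatorname{tr}\{A(\zeta\zeta^\top-C)\}$, and let $\mathcal H$ be the $L^2$ closure of these variables. For $a\in\mathbb R^d$ and $\delta,\eta\in L^2(F)$, define

$$
M=M(a,\delta,\eta)=\sum_i a_i\,\partial_iC(\theta_0)+\Delta_\delta C+C\Delta_\delta+\Delta_\eta,\qquad \Delta_\delta=\operatorname{diag}(\delta_1,\dots,\delta_J).
$$

This is the change in the standardized covariance when $\theta$ moves along $a$, $\log\sigma$ moves along $\delta$, and white noise with variance function $\eta$ is added. Its information is

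$$
\mathcal I(M)=\sup_{A\in\mathcal A}\{2E\operatorname{tr}(AM)-EQ_A^2\}\in[0,\infty]. \tag{7}
$$

If this is finite, the Riesz theorem gives $\ell_M\in\mathcal H$ with $E(Q_A\ell_M)=E\operatorname{tr}(AM)$ for all $A$, and $\mathcal I(M)=E\ell_M^2$.

Let $\mathcal M_R$ be the vector space of directions $(a,\delta,\eta)$ with finite information, and let $\mathcal M_S$ be its subspace with $\eta=0$. For either space $\mathcal M$, define the matrix $V$ by

$$
b^\top Vb=\sup_{M\in\mathcal M}\{2a^\top b-\mathcal I(M)\},\qquad b\in\mathbb R^d. \tag{8}
$$

The proof of Lemma 2 shows that $V_S$ is finite under (i)–(iii), and that $V_R$ is finite if (R1) also holds. There is then a unique vector $\psi$, with components in the closure of $\{\ell_M:M\in\mathcal M\}$, such that

$$
E(\psi\ell_M)=a\quad\text{for all }M\in\mathcal M, \tag{9}
$$

and $V=E\psi\psi^\top$. Clearly $V_S\preceq V_R$, and neither matrix depends on $m$ or $\sigma$.

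**Theorem 1 (Asymptotic normality).** *Assume Conditions (i)–(iv).*

*[a] If the rate condition (S) holds, then*

$$
\sqrt n(\hat\theta_S-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_{S,i}+o_p(1)\ \xrightarrow{\mathcal L}\ N(0,V_S),\qquad \hat V_S\xrightarrow{P}V_S .
$$

*[b] If (R1) and (R2) hold, the same conclusions hold for $\hat\theta_R$, $\psi_R$, $V_R$ and $\hat V_R$. The function $\sigma$ need only be measurable and bounded away from zero and infinity.*

*In both parts $m$ may change with $n$, provided that the conditions on $\hat m-m$ continue to hold.*

**Theorem 2 (No cost of roughness).** *Under (i)–(iii), (R1) and the close-pair condition (P), which contains (2), we have $\psi_R=\psi_S$ and $V_R=V_S$.*

Any vector with components in $\mathcal H$ that satisfies (9) on $\mathcal M_S$ has $\psi_S$ as its projection. So $V_S$ is the smallest variance of a quadratic influence function, whatever the error law. For Gaussian errors more is true.

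### 4.2 Efficiency

Assume the Gaussian condition (G). A *path* with direction $M(a,\delta,0)\in\mathcal M_S$ is a family $(\theta_0+ha,\sigma_h)$, $h\downarrow0$, with $\sup|\sigma_h-\sigma|\to0$, that is differentiable in quadratic mean with score $\ell_M$. We show in the Appendix that every direction has a path.

An estimator is *regular* if $\sqrt n(\hat\theta-\theta_0)-a$ has the same limit law along all paths at $h=n^{-1/2}$. It is *trend-stable* if this limit is also unchanged when $m$ is replaced by $m+\mu_n(t)$, for any measurable $\mu_n$ with $\sup|\mu_n|\to0$.

**Theorem 3 (Lower bounds).** *Assume (i)–(iii) and (G).*

*[a] The limit law of a regular estimator is $N(0,V_S)$ convolved with some distribution, even if $m$ is known. For AR(1), and whenever (N) holds, this is so even if regularity is required only along paths $\sigma_h=\sigma(1+h\delta)$ with $\delta\in C^\infty$. Both estimators of Theorem 1 are regular under the conditions of that theorem.*

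*[b] Under (R1) and (N), the limit law of a trend-stable estimator is $N(0,V_R)$ convolved with some distribution. In model (3) with an intercept, under (R1) and [V], the estimator $\hat\theta_R$ built on $\hat\alpha$ is trend-stable.*

### 4.3 Verification of the conditions

Write $h=|s-t|>0$, and consider three families.

- [A] $\sum_i\gamma_ie^{-h/\varphi_i}$, a finite sum with $\gamma_i>0$, $\sum_i\gamma_i=1$ and $0<\varphi_1<\varphi_2<\cdots$. This contains AR(1), and it is the form in which Fan and Wu write CARMA correlations.
- [B] $\exp(-\theta h^\nu)$, with $\theta>0$ and known $\nu\in(0,1]$.
- [C] ARMA(1,1), $\gamma e^{-h/\varphi}$, with $0<\gamma<1$ and $\varphi>0$.

In each case $\Theta$ is a compact subset of the open set of free parameters, with $\theta_0$ in its interior.

**Proposition 2.** *Assume (i) and (ii). All three families satisfy (iii), and they satisfy (G) if the errors are Gaussian and $EJ^2<\infty$. Families [A] and [B] satisfy (R1) and the requirements on $\rho$ in [V]. For elliptical errors, (P) holds for [A], and for [B] with $\nu\ge1/2$. Condition (N) holds for [C] if $EJ^2<\infty$, and for [B] with $\nu<1/2$ if $EJ^4<\infty$.*

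Combining these results gives the following.

**Corollary.** *Consider model (3) under (i), (ii) and [V], with elliptical errors and with family [A], or family [B] with $\nu\ge1/2$. Then*

$$
\sqrt n(\hat\theta_R-\theta_0)\xrightarrow{\mathcal L}N(0,V_S)
$$

*for every bounded measurable $\alpha$ and every measurable $\sigma$ bounded away from zero and infinity. If the errors are Gaussian and $EJ^2<\infty$, then $\hat\theta_R$ is semiparametrically efficient.*

**Remark 1.** Family [C] violates (R1), because $\gamma$ can be absorbed into $f$. It is covered by Theorem 1[a]. The results are asymptotic, and the partition grows slowly. We make no claim about performance in small samples.

## 5 Two examples with paired visits

In both examples $J\equiv2$ and the errors are Gaussian.

**Example 5.1** [The variance formula for the QMLE]. Let $m=0$ be known, let $\sigma$ be an unknown constant, and let $\rho\equiv\theta\in[1/4,3/4]$ off the diagonal. With uniform visit times and interior $\theta$, all the conditions of Fan and Wu (2008) hold. Their sandwich formula gives the variance

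$$
\frac{(1-\theta^2)^2}{1+\theta^2}.
$$

The sum and the difference of the two observations are independent, with variances $2\sigma^2(1\pm\theta)$. Hence the information bound for $\log\{(1+\theta)/(1-\theta)\}$ is $4$, and the bound for $\theta$ is $(1-\theta^2)^2$, which is strictly larger.

In a regular parametric model, an estimator with a limit law at every parameter obeys the convolution bound at almost every parameter (van der Vaart, 1998, Theorem 8.9). So no estimator has the asserted limit throughout this model.

The proof in Fan and Wu discards the average of $\zeta^\top(\partial C^{-1})(\hat\zeta-\zeta)$. But $\hat\zeta_j-\zeta_j$ contains $(\sigma_j/\hat\sigma_j-1)\zeta_j$, so this average depends linearly on the error in $\hat\sigma$. Their Table 1 points the same way: at correlation $0.9$ the simulated standard deviation is $0.0077$, against $0.0041$ from the formula.

**Example 5.2** [The exponent $1/2$ is sharp]. Take family [B] with any $\nu<1/2$. We show that $V_R>V_S$ for all sufficiently small $\theta_0$.

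By (14) below, $\mathcal I(M)=\frac12E\|C^{-1/2}MC^{-1/2}\|_{\rm F}^2$. In the basis $(1,\pm1)/\sqrt2$, the diagonal entries of this matrix are

$$
\lambda_\pm=\delta_1+\delta_2+\frac{\pm a\dot\rho+(\eta_1+\eta_2)/2}{1\pm\rho_0}.
$$

The off-diagonal entry vanishes when $\delta$ and $\eta$ are constant. Take $a=\theta_0$, so that $a\dot\rho=\rho_0\log\rho_0$. If $\eta=0$, then for every $\delta$,

$$
\mathcal I(M)\ge\tfrac14E(\lambda_+-\lambda_-)^2=E\Big(\frac{\rho_0\log\rho_0}{1-\rho_0^2}\Big)^2\longrightarrow\tfrac14\qquad(\theta_0\to0).
$$

If instead $\delta=-1/4$ and $\eta=-b\theta_0$, dominated convergence gives

$$
\mathcal I(M)\longrightarrow\tfrac18+\tfrac12E\big(\tfrac12-b|t_1-t_2|^{-\nu}\big)^2 .
$$

Since $\nu<1/2$, this limit is less than $1/4$ for small $b>0$. By (8), $V_R>V_S$. By Theorem 3[b], no trend-stable estimator then attains $V_S$.

## Appendix

The letter $c$ denotes a positive constant that may change from line to line. The norm $\|\cdot\|$ is that of $L^2$, and $|\cdot|$ is the Euclidean norm. For functions of time, $(\phi\otimes\chi)(s,t)=\phi(s)\chi(t)$ and $(\phi\oplus\phi)(s,t)=\phi(s)+\phi(t)$. For a new subject, let $e_j=m(t_j,x_j)-\hat m(t_j,x_j)$. Expectations involving $e$ are conditional on the data used to fit $\hat m$.

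The basic conditions are as follows.

**(i)** Subjects are independent and identically distributed, with $J\ge1$ and $P(J\ge2)>0$. Given $J$, the times are independent with law $F$, whose density is bounded away from zero and infinity on $[0,1]$. Given $T$, the vector $\zeta$ is independent of the covariates, the law of $x_j$ depends only on $t_j$, and the law of $(x_j,x_l)$ depends only on $(t_j,t_l)$.

**(ii)** Given $T$, the vector $\zeta$ has mean zero, covariance $C$ and vanishing third moments. For some $q>4$, $E(|\zeta_j|^q\mid T)\le c$. The function $\sigma$ is measurable and bounded away from zero and infinity.

**(iii)** The point $\theta_0$ is interior to the compact set $\Theta$. On a neighbourhood of $\Theta$, $\rho$ has two continuous derivatives in $\theta$, bounded uniformly in $(s,t,\theta)$. Also $\|\rho(\cdot,\cdot,\theta)-\rho_0\|>0$ for $\theta\ne\theta_0$, and $\|a^\top\dot\rho\|>0$ for $a\ne0$.

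**(iv)** $\|e_1\|=o_p(1)$, and $\sup_tE(|e_1|^q\mid t_1=t)\le c$ with probability tending to one.

The remaining conditions are used only where they are named.

**(S)** For some $\tau>1/4$, $\|e_1\|+\|\hat\sigma-\sigma\|=O_p(n^{-\tau})$. With probability tending to one, $\hat\sigma$ lies between two fixed positive constants.

**(R1)** The function $\rho$ is bounded below by a positive constant. For $\theta\ne\theta_0$, $\rho(\cdot,\cdot,\theta)/\rho_0$ is not almost everywhere of the form $\phi\otimes\phi$. For $a\ne0$, $a^\top\dot\rho/\rho_0$ is not almost everywhere of the form $\phi\oplus\phi$.

**(R2)** For some $\tau>1/4$, and for $\omega$ equal to $1/\rho_0$ or to any component of $\dot\rho/\rho_0^2$,

$$
\max_{k,l}\big|E\{e_1e_2\,\omega(t_1,t_2)1(t_1\in B_k,t_2\in B_l)\mid J\ge2\}\big|=O_p(n^{-2\tau}).
$$

**(P)** As $|s-t|\to0$, $\rho_0\to1$ and $\dot\rho\to0$ uniformly. Also $E\{(\zeta_1-\zeta_2)^4\mid T\}\le\kappa(|t_1-t_2|)$, where $\kappa$ is positive and nondecreasing on $(0,1]$ and satisfies (2).

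**(G)** Given $T$, $\zeta$ is Gaussian, and $C$ is nonsingular almost surely. Also $EJ^2<\infty$, and $E\sup_\theta\|C^{-1/2}\partial_iC(\theta)C^{-1/2}\|_{\rm F}^2<\infty$ for each $i$, with the supremum over a neighbourhood of $\theta_0$.

**(N)** $\sup_tE(J^2\|C^{-1}\|_{\rm op}^2\mid t_1=t)<\infty$.

**Remark 2.** We ask for $q>4$ moments where Fan and Wu ask for four. Their uniform rate for $\hat m$ implies (iv), the first part of (S) and, under (R1), (R2).

A suitable $\hat\sigma$ exists if $\sigma$ is Hölder with exponent $\varsigma\in(1/2,1]$. Split the fitting half again, fit $\hat m$ on one part, and take the regressogram of the squared residuals at $t_1$ on the other, with bin width $b=n^{-1/(2\varsigma+1)}$. Its bins estimate averages of $\sigma^2+E(e_1^2\mid t_1)$ with variance $O\{1/(nb)\}$. Since $nb^2\to\infty$, Chebyshev's inequality makes these errors uniformly small. Moreover, $\|\hat\sigma-\sigma\|=O_p\{b^\varsigma+(nb)^{-1/2}+\|e_1\|\}$. This gives (S).

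### Conventions for the proof of Theorem 1

Write $X_n=\tilde O(a_n)$ if $|X_n|=O_p(a_nn^\epsilon)$ for every $\epsilon>0$. Fixed powers of $p$ and $K$ are absorbed by this notation. Let $\Pi$ denote $F$-averaging over bins, or over products of bins. By martingale convergence, $\Pi$ tends strongly to the identity on $L^1$ and $L^2$. We identify vectors indexed by bins with step functions. We identify $w\in\mathbb R^p$ with an array $w_{jl}(\mathbf k)$ that vanishes for $J>L$.

Fix one half of the sample and condition on the other. After decreasing $\tau$ within $(1/4,1/2)$, the bounds in (iv) and in (S) or (R2) hold with deterministic right-hand sides on events of probability tending to one. It therefore suffices to treat deterministic sequences $\hat m$ and $\hat\sigma$ that obey those bounds.

Write $r_j=u_j\zeta_j+e_j$. In version R, $u=\sigma$. In version S, $u=\sigma/\hat\sigma$, and $e_j$ now stands for $e_j/\hat\sigma_j$. The mean enters only through $e$, so it may depend on $n$. Let $\beta_n$ consist of $\theta_0$ and

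$$
v_n=\Pi\{u^2+E(e_1^2\mid t_1=\cdot)\},\qquad f_n=\Pi\sigma\quad\text{(version R only)}.
$$

Put $g=g(\beta_n)$, $G=G(\beta_n)$ and $\rho_{jl}=\rho_{jl}(\theta_0)$. For a symmetric matrix $X$ and $j<l$, define

$$
\begin{aligned}
\text{S:}\quad&(\Lambda X)_{jj}=X_{jj},&&(\Lambda X)_{jl}=X_{jl}-\tfrac12\rho_{jl}(X_{jj}+X_{ll});\\
\text{R:}\quad&(\Lambda X)_{jj}=\sigma_j^2X_{jj},&&(\Lambda X)_{jl}=\sigma_j\sigma_lX_{jl}/\rho_{jl}.
\end{aligned}
$$

The map $\Lambda$ is invertible, and both it and its inverse have bounded coefficients.

For a direction $\dot\beta=(a,\dot v)$ or $(a,\dot v,\dot f)$, put $N_{jj}(\dot\beta)=\dot v(t_j)$ and

$$
N_{jl}(\dot\beta)=
\begin{cases}
a^\top\dot\rho_{jl}&\text{(S)},\\
\sigma_j\sigma_l\,a^\top\dot\rho_{jl}/\rho_{jl}+\dot f(t_j)f_n(t_l)+f_n(t_j)\dot f(t_l)&\text{(R)}.
\end{cases}
$$

Define the matrix $D$ by $w^\top D\dot\beta=E\sum_{j\le l}w_{jl}(\mathbf k)N_{jl}(\dot\beta)$.

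**Lemma 1.** *In either version:*

*(a) $E(|G_{jl}|^{q/2}\mid T)\le c$ and $Eg=\tilde O(n^{-2\tau})$.*

*(b) For each fixed value of $J$, $G\to\Lambda(\zeta\zeta^\top-C)$ in $L^2$.*

*(c) $-E\,\partial g(\beta_n)/\partial\beta^\top=D+\tilde O(n^{-\tau})$.*

*(d) For each $M(a,\delta,\eta)\in\mathcal M$ there is $\dot\beta_n$, with first block $a$, such that $E(g\ell_M)=D\dot\beta_n+\tilde O(n^{-\tau})$.*

**Proof.** (a) The moment bound follows from (ii) and (iv). The diagonal entries have mean exactly zero given $\mathbf k$. In version S, the mean of $G_{jl}$ given the times and covariates is

$$
-\tfrac12\rho_{jl}(u_j-u_l)^2+e_je_l-\tfrac12\rho_{jl}(e_j^2+e_l^2),
$$

which is $O(n^{-2\tau})$ in $L^1$. In version R, $E(G_{jl}\mid\mathbf k)=E(e_je_l/\rho_{jl}\mid\mathbf k)$. This is $\tilde O(n^{-2\tau})$ by (R2), because each bin has probability at least $c/K$.

(b) By (iv) and interpolation, $e_j\to0$ in $L^4$. In version S, $u\to1$ and $v_n\to1$ boundedly in probability. In version R, $v_n\to\sigma^2$ and $f_n\to\sigma$ in the same sense. Substitute these limits in (4) and (5).

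(c) The derivatives in $v$ and $f$ agree exactly with those in $D$. In version S, $-\partial_\theta G_{jl}=\dot\rho_{jl}(r_j^2+r_l^2)/2$, whose mean given $T$ is $\dot\rho_{jl}+O(n^{-\tau})$ in $L^1$. In version R, $-\partial_\theta G_{jl}=r_jr_l\dot\rho_{jl}/\rho_{jl}^2$, and (R2) controls the contribution of $e_je_l$.

(d) By (i) and (ii), every element of $\mathcal H$ is orthogonal to square-integrable functions of the times and covariates. Since third moments vanish, it is also orthogonal to linear forms in $\zeta$ with such coefficients. So $E(g\ell_M)$ is found by replacing each $r_jr_l$ in $g$, including $j=l$, by $u_ju_lM_{jl}$, deleting the terms in $v$ and $f$, and taking expectations.

The diagonal entries become $u_j^2(2\delta_j+\eta_j)$, so we take $\dot v=\Pi\{u^2(2\delta+\eta)\}$. In version R, the other entries become

$$
\sigma_j\sigma_l\big(a^\top\dot\rho_{jl}/\rho_{jl}+\delta_j+\delta_l\big).
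$$

Given $\mathbf k$, this has the same mean as $N_{jl}$ with $\dot f=\Pi(\sigma\delta)$. In version S, where $\eta=0$, they become

$$
u_ju_l\,a^\top\dot\rho_{jl}+\rho_{jl}(u_l-u_j)(u_j\delta_j-u_l\delta_l).
$$

By the Cauchy–Schwarz inequality, this differs from $a^\top\dot\rho_{jl}$ by $O(n^{-\tau})$ in $L^1$. ∎

Put $\Omega=Egg^\top+p^{-2}I$, and define $W$ from $(D,\Omega)$ as $\hat W$ was defined from $(\hat D,\hat\Omega)$. Let

$$
\mathcal I_n(\dot\beta)=\dot\beta^\top D^\top\Omega^{-1}D\dot\beta=\sup_w\{2w^\top D\dot\beta-w^\top\Omega w\}. \tag{10}
$$

**Lemma 2.** *For large $n$, $\mathcal I_n(\dot\beta)\ge c(|a|^2+\|\dot v\|^2+\|\dot f\|^2)$, with the last term omitted in version S. Moreover, $V$ is finite, $W^\top\Omega W\to V$, and $E|W^\top g-\psi|^2\to0$.*

**Proof.** *Step 1: the lower bound.* Fix $J_0\ge2$ with $P(J=J_0)>0$. Let $(j,l)$ be $(1,1)$ or $(1,2)$. In (10), take $w_{jl}=\epsilon1(J=J_0)\Pi N_{jl}$ and set all other entries to zero. Then

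$$
w^\top D\dot\beta=\epsilon P(J=J_0)\|\Pi N_{jl}\|^2 .
$$

Lemma 1(a) gives $E(w^\top g)^2\le c\epsilon^2\|\Pi N_{jl}\|^2$. Also $|w|^2\le c\epsilon^2K^{J_0}\|\Pi N_{jl}\|^2$, and $K^{J_0}\le p$ for large $n$. Choosing a small fixed $\epsilon$ gives

$$
\mathcal I_n(\dot\beta)\ge c\big(\|\dot v\|^2+\|\Pi N_{12}\|^2\big).
$$

In version S, $\|\Pi N_{12}\|\ge c|a|$ for large $n$, by (iii).

In version R, note that $\|\delta\oplus\delta\|^2\ge2\|\delta\|^2$. So the functions $\delta\oplus\delta$ form a closed subspace of $L^2$. By (R1) it contains no $a^\top\dot\rho/\rho_0$ with $a\neq0$. Hence

$$
\|a^\top\dot\rho/\rho_0+\delta\oplus\delta\|\ge c(|a|+\|\delta\|). \tag{11}
$$

Now $\Pi N_{12}/(f_n\otimes f_n)=a^\top\chi_n+\delta\oplus\delta$, where $\delta=\dot f/f_n$ and

$$
\chi_n=\frac{\Pi\{(\sigma\otimes\sigma)\dot\rho/\rho_0\}}{f_n\otimes f_n}\longrightarrow\frac{\dot\rho}{\rho_0}\quad\text{in }L^2 .
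$$

Since $f_n$ is bounded away from zero and infinity, (11) gives the lower bound.

*Step 2: unbiasedness.* We have $W^\top D=(I_d,0)$ and

$$
b^\top W^\top\Omega Wb=\max_{\dot\beta}\{2a^\top b-\mathcal I_n(\dot\beta)\}. \tag{12}
$$

By Step 1, $W^\top\Omega W$ is bounded. So $W^\top g$ is bounded in $L^2$, and $|W|\le cp$. Lemma 1(d) now gives

$$
E(W^\top g\,\ell_M)\to a\qquad(M\in\mathcal M). \tag{13}
$$

It follows that $|a|^2\le c\,\mathcal I(M)$, so $V$ is finite. This conclusion needs no assumption on the nuisance estimators, since we may apply the argument with $\hat m=m$ and $\hat\sigma=\sigma$.

*Step 3: the variance is no larger than $V$.* Let $\dot\beta_n$ attain the maximum in (12). It is bounded, by Step 1. Any subsequence has a further subsequence along which $a_n\to a$, and $\dot v_n$ and $\dot f_n$ converge weakly in $L^2(F)$ to limits $\dot v$ and $\dot f$. Put

$$
M=M(a,\dot v/2,0)\quad\text{(S)},\qquad M=M\big(a,\ \dot f/\sigma,\ \dot v/\sigma^2-2\dot f/\sigma\big)\quad\text{(R)}.
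$$

For each fixed value of $J$, $N(\dot\beta_n)\to\Lambda M$ weakly in $L^2$.

Given $A\in\mathcal A$, there is a bounded array $w(T)$ with $\operatorname{tr}(AX)=\sum_{j\le l}w_{jl}(\Lambda X)_{jl}$ for all symmetric $X$. Let $w_n=E(w\mid\mathbf k)$, set to zero on patterns of probability zero. Then $w_n\to w$ boundedly and almost surely. Consequently

$$
w_n^\top D\dot\beta_n\to E\operatorname{tr}(AM),\qquad w_n^\top g\to Q_A\ \text{ in }L^2,\qquad p^{-2}|w_n|^2\le c/p\to0,
$$

where the second limit uses Lemma 1(b). Comparing (10) with (7) gives $\liminf\mathcal I_n(\dot\beta_n)\ge\mathcal I(M)$. In particular $M\in\mathcal M$. By (8) and (12),

$$
\limsup b^\top W^\top\Omega Wb\le b^\top Vb .
$$

*Step 4: convergence.* The variable $b^\top\psi$ is an $L^2$ limit of variables $\ell_M$, and $W^\top g$ is bounded in $L^2$. So (9) and (13) give $E(b^\top W^\top g\cdot b^\top\psi)\to b^\top Vb$. Expanding the square and using Step 3, we obtain $E(b^\top W^\top g-b^\top\psi)^2\to0$. This also shows that $\liminf b^\top W^\top\Omega Wb\ge b^\top Vb$. ∎

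**Lemma 3.** $\tilde\beta-\beta_n=\tilde O(n^{-\tau})$.

**Proof.** Chebyshev's inequality gives $\tilde v-v_n=\tilde O(n^{-1/2})$ and $\hat\pi_k-F(B_k)=\tilde O(n^{-1/2})$, uniformly in $k$.

In version S, the averaged criterion, minus its value at $\theta_0$, converges uniformly to $\|\rho(\cdot,\cdot,\theta)-\rho_0\|^2$. So $\tilde\theta$ is consistent. The gradient at $\theta_0$ has mean $O(n^{-\tau})$ and variance $O(n^{-1})$. On shrinking neighbourhoods of $\theta_0$, the Hessian tends to the positive definite matrix $2E\dot\rho\dot\rho^\top$. Hence $\tilde\theta-\theta_0=O_p(n^{-\tau})$.

In version R, put $H_\theta=(\sigma\otimes\sigma)\rho_0/\rho(\cdot,\cdot,\theta)$. Let $H_{kl}(\theta)$ be its $F\times F$ integral over $B_k\times B_l$. Uniformly in $\theta$,

$$
\sum_{k,l}|\hat H_{kl}(\theta)-H_{kl}(\theta)|\le\tilde O(n^{-1/2})+c\|e_1\|^2|\theta-\theta_0| .
$$

For the stochastic part, apply the maximal inequality for a class that is Lipschitz in a finite-dimensional parameter with square-integrable envelope (van der Vaart, 1998, Example 19.7 and Corollary 19.35). For the bias, use (R2) at $\theta_0$ and the Lipschitz continuity of $1/\rho$ in $\theta$.

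The pilot criterion is a Lipschitz function of the array in the $\ell_1$ norm on bounded sets, uniformly in $K$. Evaluated at $H_{kl}(\theta)$, it equals $\|\Pi\Phi_\theta\|_{L^1}$, where

$$
\Phi_\theta(s,t)=H_\theta(s,t)\iint H_\theta\,dF\,dF-\int H_\theta(s,\cdot)\,dF\int H_\theta(\cdot,t)\,dF .
$$

By (R1), $\Phi_\theta=0$ only at $\theta_0$. If its derivative at $\theta_0$ vanishes in a direction $a$, then division by $\sigma\otimes\sigma$ shows that $a^\top\dot\rho/\rho_0$ is additive. Thus $a=0$.

The functions $\Phi_\theta/|\theta-\theta_0|$, together with the derivatives in unit directions, therefore form a compact subset of $L^1$ that excludes zero. On this set $\Pi$ tends to the identity uniformly. So $\|\Pi\Phi_\theta\|_{L^1}\ge c|\theta-\theta_0|$ for all $\theta$ and all large $n$. Comparing the criterion at $\tilde\theta$ and at $\theta_0$ gives

$$
c|\tilde\theta-\theta_0|\le\tilde O(n^{-1/2})+o(1)|\tilde\theta-\theta_0| .
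$$

Hence $\tilde\theta-\theta_0=\tilde O(n^{-1/2})$. Finally, $H_{kl}(\theta_0)=F(B_k)F(B_l)f_{n,k}f_{n,l}$, which gives the same rate for $\tilde f-f_n$. ∎

**Proof of Theorem 1.** Near $\beta_n$, each $G_{jl}$ and its first two derivatives in $\beta$ are bounded by $c(1+r_j^2+r_l^2)$. Lemmas 1 and 3 give $\hat D-D=\tilde O(n^{-\tau})$.

The entries of $gg^\top$ have bounded moments of order $q'=\min(q/4,2)>1$. By the inequality of von Bahr and Esseen (1965), their averages have error $O_p(n^{1/q'-1})$. With Lemma 3, this gives $\hat\Omega-\Omega=\tilde O(n^{-\epsilon})$ for some $\epsilon\in(0,\tau)$.

The norms of $D$, $\Omega$ and $\Omega^{-1}$ are $n^{o(1)}$. By Lemma 2, so is that of $(D^\top\Omega^{-1}D)^{-1}$. Therefore

$$
\hat W-W=\tilde O(n^{-\epsilon}),\qquad \hat W^\top\hat\Omega\hat W-W^\top\Omega W=o_p(1).
$$

Taylor expansion about $\tilde\beta$ gives

$$
\bar g(\beta_n)=\bar g(\tilde\beta)+\hat D(\tilde\beta-\beta_n)+\tilde O(n^{-2\tau}).
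$$

Multiply by $\hat W^\top$ and use $\hat W^\top\hat D=(I_d,0)$. The error of the estimate (6) is then $\hat W^\top\bar g(\beta_n)+\tilde O(n^{-2\tau})$.

We have $Eg=\tilde O(n^{-2\tau})$, $\bar g(\beta_n)-Eg=\tilde O(n^{-1/2})$ and $2\tau>1/2$. So the error equals

$$
W^\top\{\bar g(\beta_n)-Eg\}+o_p(n^{-1/2}).
$$

By Lemma 2, this is $\bar\psi+o_p(n^{-1/2})$. The function $\psi$ is the same for both halves. Average the two expansions and apply the central limit theorem. Consistency of the variance estimate follows from $W^\top\Omega W\to V$. ∎

**Proof of Theorem 2.** It suffices to show that $\mathcal I\{M(a,\delta,\eta)\}<\infty$ forces $\eta=0$, since then $\mathcal M_R=\mathcal M_S$.

Fix $J_0\ge2$ with $\pi=P(J=J_0)>0$. For bounded $w$, choose $A$ so that

$$
\zeta^\top A\zeta=1(J=J_0)\,w(t_1,t_2)(\zeta_1-\zeta_2)^2 .
$$

Then $EQ_A^2\le\pi E(w^2\kappa)$ and $E\operatorname{tr}(AM)=\pi E(wz)$, where $\kappa=\kappa(|t_1-t_2|)$ and

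$$
z(s,t)=\eta(s)+\eta(t)+2\{1-\rho_0(s,t)\}\{\delta(s)+\delta(t)\}-2a^\top\dot\rho(s,t).
$$

Take $w=(z/\kappa)1(|z/\kappa|\le B)$ in (7), and let $B\to\infty$. This gives $\mathcal I(M)\ge\pi E(z^2/\kappa)$. Since the design density is bounded below,

$$
\int_0^1\frac1{\kappa(h)}\int_0^{1-h}z(t,t+h)^2\,dt\,dh<\infty .
$$

By (P) and the continuity of translation in $L^2$, the inner integral tends to $4\int\eta^2dt$ as $h\to0$. The integral in (2) diverges at zero, so $\eta=0$ almost everywhere. ∎

**Proof of Theorem 3.** We use the following form of the convolution theorem (van der Vaart, 1998, Theorem 25.20). Suppose that a collection of paths is differentiable in quadratic mean, with scores forming a convex cone. Suppose that the parameter has derivative $E(\psi\ell)$ along a path with score $\ell$, where the components of $\psi$ lie in the closed linear span of the cone. Then every estimator that is regular along these paths has a limit law with convolution factor $N(0,E\psi\psi^\top)$.

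*Step 1: scores and paths.* For Gaussian errors, $EQ_A^2=2E\operatorname{tr}\{(AC)^2\}$. Maximizing (7) for each $T$ and truncating gives

$$
\mathcal I(M)=\tfrac12E\|C^{-1/2}MC^{-1/2}\|_{\rm F}^2,\qquad \ell_M=\tfrac12\operatorname{tr}\{C^{-1}MC^{-1}(\zeta\zeta^\top-C)\}. \tag{14}
$$

By (G), every $M(a,0,0)$ has finite information. With $Z=C^{-1/2}\Delta_\delta C^{1/2}$,

$$
\mathcal I\{M(0,\delta,0)\}=\tfrac12E\|Z+Z^\top\|_{\rm F}^2=E\|Z\|_{\rm F}^2+E\sum_j\delta_j^2. \tag{15}
$$

Suppose that $M(a,\delta,0)$ and $M(0,0,\eta)$ have finite information, with $\eta\ge0$. Consider the Gaussian law under which $\zeta$ has covariance

$$
\Sigma_h=(I+h\Delta_\delta)C(\theta_0+ha)(I+h\Delta_\delta)+h\Delta_\eta. \tag{16}
$$

Put $R_h=C^{-1/2}\Sigma_hC^{-1/2}-I$. For each $T$, $R_h/h\to C^{-1/2}M(a,\delta,\eta)C^{-1/2}$. By (G) and (15), $\min(\|R_h\|_{\rm F},1)\le hY$ for small $h$, with some $Y=Y(T)\in L^2$.

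Diagonalization bounds the Hellinger distance between $N(0,I)$ and $N(0,I+R_h)$ by a universal constant times $\min(\|R_h\|_{\rm F},1)$. Given $T$, the Gaussian family is differentiable in quadratic mean. Dominated convergence over $T$ shows that (16) is differentiable in quadratic mean with score $\ell_M$.

For bounded $\delta$ and $\eta=0$, this is the path $\sigma_h=\sigma(1+h\delta)$. For unbounded $\delta$, replace $\delta$ by $\delta1(|h\delta|\le\epsilon_h)$. Choose $\epsilon_h\to0$ so slowly that $F(|h\delta|>\epsilon_h)=o(h^2)$. Since $EJ<\infty$, this changes the law only for a set of $T$ of probability $o(h^2)$. The score is therefore unchanged.

*Step 2: part [a].* The first assertion follows from (9) and the convolution theorem. Regularity of our estimators follows from Theorem 1, (9) and Le Cam's third lemma.

It remains to show that smooth $\delta$ are dense in the information norm. Under (N), (14) and the exchangeability of the times give

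$$
\mathcal I\{M(a,\delta,\eta)\}\le c\big(|a|^2+\|\delta\|^2+\|\eta\|^2\big), \tag{17}
$$

so density is immediate.

For AR(1), sort the times and let $\varrho_j$ be the correlation between visits $j$ and $j+1$. The inverse of $C$ is tridiagonal, and (15) becomes

$$
E\Big\{2\sum_j\delta_j^2+\sum_{j<J}\frac{\varrho_j^2}{1-\varrho_j^2}(\delta_{j+1}-\delta_j)^2\Big\}.
$$

By (i) and $EJ^2<\infty$, this is equivalent to

$$
\|\delta\|^2+\iint\frac{\{\delta(s)-\delta(t)\}^2}{|s-t|}\,ds\,dt .
$$

Extend $\delta$ to an even function of period two. The corresponding quadratic form on the circle is finite at this extension, and it is a weighted sum of squared Fourier coefficients. The Fourier partial sums therefore converge to $\delta$ in this norm.

*Step 3: part [b].* Take bounded $\delta$, bounded $\eta\ge0$ and $h=n^{-1/2}$. Cut $[0,1]$ into $n^3$ equal intervals, and attach independent standard normal variables $\xi_i$ to them. On the $i$th interval put

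$$
\mu_n(t)=n^{-1/4}\sigma(t)\eta(t)^{1/2}\xi_i .
$$

With probability tending to one, $\sup|\mu_n|\le n^{-1/5}$. There are $O_p(n)$ visits in all, so with probability tending to one they fall in distinct intervals.

Generate the data with parameters $\theta_0+ha$, $\sigma(1+h\delta)$ and $m+\mu_n$, and average over the $\xi_i$. Given visit times in distinct intervals, the result is exactly the product law defined by (16). The total variation distance between the mixture and that product law therefore tends to zero.

Trend-stability holds along every sequence of trends, and hence uniformly over $\sup|\mu|\le n^{-1/5}$. So a trend-stable estimator is regular along the paths (16). Their scores form a convex cone. By (17), its closed span contains $\ell_M$ for every $M\in\mathcal M_R$. The convolution theorem gives the factor $N(0,V_R)$.

Finally, in model (3) a trend $\mu_n$ changes only the intercept. By Proposition 1, the expansion of Theorem 1[b] holds under $(\theta_0,\sigma,m+\mu_n)$. The likelihood ratio along a path is a function of $(T,\zeta)$ that does not involve the mean. Le Cam's third lemma shows that $\hat\theta_R$ is trend-stable. ∎

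**Proof of Proposition 1.** Let $\bar\alpha$ be the step function of population least squares coefficients, and put $\chi=\alpha-\bar\alpha$. On each fitting interval $I$,

$$
\int_I\Gamma(t)\chi(t)\,dF(t)=0. \tag{18}
$$

The function $\bar\alpha$ is bounded. It is the projection of $\alpha$ onto step functions in a norm equivalent to that of $L^2$, so $\|\chi\|\to0$. Both facts persist along uniformly convergent $\alpha_n$.

Let $n'\asymp n$ be the size of the fitting sample. On $I$ we have $\xi:=\hat\alpha-\bar\alpha=\hat\Gamma_I^{-1}\hat z_I$. Here $\hat\Gamma_I$ and $\hat z_I$ are the sums of $x_1x_1^\top$ and of $x_1(y_1-x_1^\top\bar\alpha)$ over subjects with $t_1\in I$, divided by $n'F(I)$. Write $\Gamma_I=E\hat\Gamma_I$, and note that $E\hat z_I=0$. Since $n'F(I)\asymp n^{2/5}$, Rosenthal's inequality gives

$$
\max_I|\hat\Gamma_I-\Gamma_I|=\tilde O(n^{-1/5}),\qquad E|\hat z_I|^4\le cn^{-4/5}.
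$$

A union bound over the $O(n^{3/5})$ intervals shows that $\sup|\xi|=o_p(1)$. As $e=x^\top(\chi-\xi)$, Condition (iv) follows.

Write $\xi=\xi'+\xi''$, with $\xi'=\Gamma_I^{-1}\hat z_I$ on $I$. Then $\|\xi\|=O_p(n^{-1/5})$ and $\|\xi''\|=\tilde O(n^{-2/5})$. The expectation in (R2) is $\mathcal B(\chi-\xi,\chi-\xi)$, where

$$
\mathcal B(\phi_1,\phi_2)=\iint_{B_k\times B_l}\omega(s,t)\,\phi_1(s)^\top\Gamma(s,t)\phi_2(t)\,dF(s)\,dF(t).
$$

By (18), the primitive of $\Gamma\chi\,dF$ is uniformly $O(n^{-3/5})$. By [V], the function $s\mapsto1_{B_k}(s)\omega(s,t)\Gamma(s)^{-1}\Gamma(s,t)$ has uniformly bounded variation. Integration by parts and symmetry give

$$
|\mathcal B(\chi,\phi)|+|\mathcal B(\phi,\chi)|\le cn^{-3/5}\|\phi\| .
$$

Next, $|\mathcal B(\xi'',\xi)|\le c\|\xi''\|\|\xi\|=\tilde O(n^{-3/5})$.

For fixed $t$ and $k$, the integral $\int_{B_k}\omega(s,t)\xi'(s)^\top\Gamma(s,t)\,dF(s)$ is an average of $n'$ independent centred vectors with bounded second moments. Its $L^2$ norm in $t$ is thus $\tilde O(n^{-1/2})$, uniformly in $k$. Hence $\mathcal B(\xi',\xi)=\tilde O(n^{-7/10})$. These bounds give (R2) for any $\tau\in(1/4,3/10)$. ∎

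**Proof of Proposition 2.** Condition (iii) follows by differentiation and from the linear independence of the functions $e^{-h/\varphi_i}$ and $he^{-h/\varphi_i}$.

In [A] and [B], $\rho$ is bounded below by a positive constant. Both $\rho$ and $\dot\rho$ are smooth functions of $h$ or of $h^\nu$, so they have bounded variation. They tend to $1$ and $0$ as $h\to0$.

Suppose that $\rho(\cdot,\cdot,\theta)/\rho_0=\phi\otimes\phi$ almost everywhere. Then $\phi$ is bounded. Letting $h\to0$ and using the continuity of translation in $L^2$ gives $\phi^2=1$. The ratio is positive, so it equals one and $\theta=\theta_0$. In the same way, $a^\top\dot\rho/\rho_0=\phi\oplus\phi$ forces $\phi=0$ and hence $a=0$. This proves (R1).

For elliptical errors, (ii) gives $E\{(\zeta_1-\zeta_2)^4\mid T\}\le c(1-\rho_{12})^2$. We may therefore take $\kappa(h)=ch^2$ in [A] and $\kappa(h)=ch^{2\nu}$ in [B]. This proves the assertion about (P).

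In [C], $C\succeq(1-\gamma)I$ and $\|\partial_iC(\theta)\|_{\rm F}\le cJ$. This gives (G) and (N).

In [A] and [B], regard $\rho$ as a function of the lag, and use Pólya's representation

$$
\rho(h)=\int_0^1(r-h)_+\,\rho''(r)\,dr-\rho'(1)(1-h)+\rho(1),\qquad 0\le h\le1 .
$$

The kernels $(r-h)_+$, $1-h$ and $1$ are nonnegative definite on $[0,1]$. Their coefficients are positive. Near $\theta_0$, the $\theta$-derivative of each coefficient is bounded in absolute value by a constant times that coefficient at $\theta_0$, uniformly in $r$. Hence $-cC\preceq\partial_iC(\theta)\preceq cC$, and the squared norm in (G) is at most $cJ$.

Let $h_*$ be the smallest gap between visits. For $r\le h_*$, the kernel $(r-h)_+$ gives the matrix $rI$. So

$$
C\succeq\Big\{\int_0^{h_*}r\rho''(r)\,dr\Big\}I ,
$$

and $C$ is nonsingular. In [B] with $\nu<1/2$, the integral is at least $ch_*^\nu$. For $J\ge2$ this gives $\|C^{-1}\|_{\rm op}^2\le c\sum_{j<l}|t_j-t_l|^{-2\nu}$. The mean of the right-hand side given $(J,t_1)$ is at most $cJ^2$, and (N) follows. ∎
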